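# The Price of Balancing Outcomes in Markov Decision Processes with Global Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent moves in a communicating Markov decision process of diameter $D$, collects $K$ outcomes per step, and is paid a Lipschitz concave function of their average over $T$ steps. Cheung (2019) bounded the cost of balancing the outcomes by a term of order $T^{-1/3}$ and asked for a lower bound. We show that, when the model is known, the worst-case regret in every fixed $\ell_q$ norm with $q<\infty$ is
$$\Theta\Big(\min\big\{K^{1/4}\sqrt{D/T},\ (D/T)^{1/3}\big\}\Big).$$
The lower bound holds on unichain instances, even at a known horizon. The matching policy adapts event-chain Monte Carlo and needs no mixing assumption. For an arbitrary finite set of outcome vectors, we determine the Euclidean and $\ell_\infty$ rates up to logarithms by a shattering number. For binary outcomes and long horizons, the $\ell_\infty$ rate is governed by hereditary discrepancy.

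## 1 Introduction

In many Markov Decision Processes (MDPs), an action produces several outcomes at once, and the agent is judged by a non-linear function of their averages. Cheung (2019) studies this model under the name MDPwGR, for MDPs with global concave rewards. He identifies a difficulty that scalar rewards do not have: to balance the outcomes the agent must move between distant states, and the time spent travelling is lost.

The regret bound for his algorithm Toc-UCRL2 has two terms. One pays for learning and grows with the number of states. The other pays for balancing. With the best gradient threshold, the latter is of order $D^{1/2}T^{-1/3}$ for Lipschitz rewards and $\sqrt{\beta D/T}$ for $\beta$-smooth rewards. Cheung asks whether the exponent $1/3$ and the dependence on $\beta$ are necessary, and suggests that the difficulty disappears in unichain MDPs.

We isolate the balancing problem by giving the agent the model, and we determine its price.

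- The price is $\min\{K^{1/4}\sqrt{D/T},(D/T)^{1/3}\}$ (Theorems 3.1 and 3.2). No dimension-free bound can therefore beat $T^{-1/3}$, even for unichain MDPs. That rate occurs exactly when $K$ is at least of order $(T/D)^{2/3}$.
- For a given set of outcome vectors, the price depends on how many of them can be shattered by scalarizations (Theorem 5.1). Every exponent between $1/3$ and $1/2$ occurs.
- For $\beta$-smooth rewards, $\sqrt{\beta D/T}$ is the optimal dimension-free rate (Theorem 6.1).
- When the outcomes must be learned but the transitions are known, the price is one of three terms in the minimax regret, and it can dominate the other two (Theorem 6.3).

Our lower bounds also apply to agents who do not know the transitions. For such agents, however, the bound $\Omega(\sqrt{DSA/T})$ of Jaksch et al. (2010) is larger at the same number $S$ of states. We do not determine the minimax rate with unknown transitions.

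**Related Literature.** Agrawal and Devanur (2014) treat the one-state case, where the normalized regret depends on $K$ only logarithmically. The closest lower bound is Claim 3.1 of Cheung (2019). It gives regret of order $T^{-1/2}$ at some time in $[T/2,T]$, with no growth in $K$, and it does not apply to a known horizon.

Chen et al. (2022) and Yu et al. (2026) obtain $T^{-1/2}$ rates for a single constraint, in terms of the bias spans of an optimal policy. Tarbouriech and Lazaric (2019) assume known transitions together with mixing. Mutti et al. (2023) and Santos et al. (2024) show that a concave function of the realized occupancy can behave differently from its fluid relaxation. We know of no earlier tight bound on this gap in terms of $K$ and $D$.

Several of our tools are borrowed. The endpoint $(D/T)^{1/3}$ reflects the known lower bound for the approximate Carathéodory problem (Mirrokni et al. 2017). Our policy adapts the bouncy particle and forward event-chain samplers (Bouchard-Côté et al. 2018; Michel et al. 2020). Liu et al. (2022) and Smirnov and Vershynin (2026) control sums of freely or randomly signed vectors through an invariant density. We take the cosine density and the use of directional variation from the latter; see also Guo et al. (2026). Our factorization argument follows ideas of Nikolov et al. (2013) and Matoušek et al. (2020). Mendelson (2011) relates discrepancy to shattering.

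**Organization of the Paper.** Section 2 defines the problem. Section 3 presents the hard instance, the policy and the main results, which Section 4 proves. Section 5 treats general outcome sets, Section 6 gives applications, and Section 7 concludes. Two proofs are in the Appendix.

**Notation.** For $1\le q\le\infty$, let $|w|_q=\|w\|_q/\|\mathbf 1\|_q$, where $\mathbf 1$ is the all-one vector of the same dimension as $w$. Thus $|w|_1\le|w|_q\le\|w\|_\infty$. We write $x^\pm=\max\{\pm x,0\}$, coordinatewise for vectors. The letters $c,C$ denote positive absolute constants. We use symmetrization and contraction (Ledoux and Talagrand 1991), and Khintchine's inequality $\mathbb E|\sum_i\pm y_i|\ge\|y\|_2/\sqrt2$ for independent uniform signs (Szarek 1976).

## 2 Problem Definition

An instance has a set $\mathcal S$ of $S$ states, $SA$ state-action pairs, a starting state $s_1$, a transition kernel $p$, random outcomes $V(s,a)\in[0,1]^K$ with means $v(s,a)$, and a concave function $g:[0,1]^K\to[0,1]$.

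**Dynamics.** At time $t$ the agent sees $s_t$ and chooses $a_t$, using her history and private randomness. She receives an outcome distributed as $V(s_t,a_t)$ and moves to $s_{t+1}\sim p(\cdot|s_t,a_t)$. The outcome and the next state may be correlated. The average of the first $T$ outcomes is $\bar V_{1:T}$.

**Reachability.** The diameter is at most $D$ if every state can be reached from every other in expected time at most $D$. An instance is unichain if every stationary policy has a single recurrent class.

**Offline Benchmark and Regret.** Let $\mathcal X$ be the set of distributions $x$ on state-action pairs that satisfy
$$\sum_a x(s,a)=\sum_{s',a'}p(s|s',a')\,x(s',a')\qquad\text{for all } s.$$
Put $v_x=\sum_{s,a}v(s,a)x(s,a)$. Following Cheung,
$$\mathrm{Reg}(T)=\max_{x\in\mathcal X}g(v_x)-g(\bar V_{1:T}).$$
We take $g$ to be 1-Lipschitz for $|\cdot|_q$, which in his notation means $L\|\mathbf 1_K\|=1$. Throughout, $K\ge2$ and $T\ge D\ge2$. Our bounds are in expectation. Except in Section 6.3, policies know the instance.

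## 3 A Hard Instance, and Algorithm Bounce

**Challenges.** Cheung's example is a star with a self-loop at each of $n$ leaves. An agent who knows $T$ can visit each leaf once and pay only $O(nD/T)$. To obtain a stronger bound, we let the environment move her occasionally.

The instance $\mathcal M(n,D,\tau)$, for $n\ge2$ and $\tau\ge D$, has *sites* $1,\dots,n$ and a transit state $\circ$. It starts at site 1.

- At site $j$, the action *work* yields an outcome $u_j$. With probability $1/\tau$ the agent then drifts to a uniformly random site. Otherwise she stays.
- At every site, the action *leave* moves her to $\circ$.
- At $\circ$ there is one action for each site $j$. It moves her to $j$ with probability $1/(D-1)$ and otherwise keeps her at $\circ$.

All actions other than work yield a common *null* outcome. The instance has $3n$ state-action pairs and diameter at most $D$. The uniform distribution on the work actions lies in $\mathcal X$.

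The instance is also unichain. If a stationary policy leaves some site with positive probability, then $\circ$ is reachable from every state. Otherwise site 1 is.

The exponent $1/4$ arises as follows when the centered $u_j$ are nearly orthogonal. An agent who always works has error about $\sqrt{\tau/T}$. Correcting this error takes about $\sqrt{nT/\tau}$ trips, each of which costs $D/T$. The two losses agree when $\tau=D\sqrt n$.

The obstacle to a matching policy is that the chain induced by an optimal $x$ may mix arbitrarily slowly, or not at all. We use only the fact that it has a known invariant distribution.

**Algorithm.** Fix $x\in\mathcal X$. Let $\mu(s)=\sum_a x(s,a)$, and let $\pi(a|s)=x(s,a)/\mu(s)$ on the support of $\mu$. One step of $\pi$ preserves $\mu$. The policy has four further inputs:

- features $\phi(s)\in\mathbb R^d$ with $\mathbb E_\mu\phi=0$;
- a $C^1$ probability density $\rho$ on $\mathbb R^d$ with integrable gradient;
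- a refresh rate $\lambda\in[0,1]$;
- an integer $h\ge1$.

It stores a *pointer* $X$, which is the state where the agent should act next, and a *position* $Z$, which accumulates the features.

> **Algorithm Bounce.** Draw $(Z,X)\sim\rho\otimes\mu$. In each round, do the following.
>
> 1. Perform $h$ *ticks*. In a tick, first redraw $X\sim\mu$ with probability $\lambda/h$ (a *refresh*). Then set $(Z,X)\leftarrow\mathrm{Move}_{\phi/h}(Z,X)$.
> 2. If the current state is not $X$, travel to $X$ in expected time at most $D$.
> 3. *Play* an action drawn from $\pi(\cdot|X)$, and set $X$ to the resulting state.

Ticks are internal computations and use no time steps.

**The Move Procedure.** For features $\varphi$ with $\mathbb E_\mu\varphi=0$, define
$$G_\pm(z,s)=\big(\varphi(s)^\top\nabla\rho(z)\big)^\pm,\qquad H_\pm(z,s)=\int_0^1G_\pm(z-\xi\varphi(s),s)\,d\xi .$$

> **$\mathrm{Move}_\varphi(z,s)$.**
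>
> 1. Set $z\leftarrow z+\varphi(s)$.
> 2. With probability $\rho(z)/(\rho(z)+H_-(z,s))$, return $(z,s)$.
> 3. Otherwise *bounce*. Draw $\xi\in[0,1]$ with density proportional to $G_-(z-\xi\varphi(s),s)$, and put $z^\circ=z-\xi\varphi(s)$. Draw $s'$ with probability proportional to $\mu(s')G_+(z^\circ,s')$, and draw $\xi'$ uniformly from $[0,1]$. Set $(z,s)\leftarrow(z^\circ+\xi'\varphi(s'),s')$ and go to step 2.

A bounce replaces a state that pushes the position toward lower density by one that pushes it toward higher density. The probabilities are chosen so that the law of $(Z,X)$ remains exactly $\rho\otimes\mu$.

**Main Results.** The lower bound uses one of Cheung's target set objectives.

**Theorem 3.1.** *For every $K,D,T$ and $1\le q\le\infty$, there is a unichain instance with at most $K+1$ states, diameter at most $D$, and reward $g(w)=1-|(\tfrac12\mathbf 1-w)^+|_q$, on which every policy satisfies*
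$$\mathbb E\,\mathrm{Reg}(T)\ge c\min\big\{K^{1/4}\sqrt{D/T},\ (D/T)^{1/3}\big\}.$$
*The same bound holds for the fairness objective $g(w)=\min_k w_k$.*

**Theorem 3.2.** *Let $\bar q=\min\{q,\log(eK)\}$. Every instance of diameter at most $D$ admits a policy such that, for every $T$,*
$$\mathbb E\,\mathrm{Reg}(T)\le C\min\big\{K^{1/4}\sqrt{D/T},\ (\bar qD/T)^{1/3}\big\}.$$

The two bounds match up to constants for each fixed $q<\infty$. For $q=\infty$ they match when $K\le(T/D)^{2/3}$, and otherwise differ by a factor $O(\log^{1/3}(eK))$.

## 4 Analysis, with Focus on the Worst Case

We state one result about the instance and one about the policy, deduce the two theorems, and then prove the two results.

In $\mathcal M(n,D,\tau)$, let $Y_j$ count the work steps at site $j$ up to time $T$, and let $N_\circ$ count the null steps. The *imbalance* $y=Y-\frac{T-N_\circ}{n}\mathbf 1$ has coordinates that sum to zero.

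**Lemma 4.1.** *Let $0<\alpha\le1$ and $\tau=D/\alpha$. Every policy satisfies*
$$\frac1T\,\mathbb E\big[N_\circ+\alpha\|y\|_1\big]\ge\frac1{48}\min\big\{\alpha,\sqrt{\alpha nD/T}\big\}.$$

We turn imbalance into regret with a standard random embedding. Let $K'=\lfloor K/2\rfloor$ and $n_{\max}=\max\{2,\lfloor K'/64\rfloor\}$, so that $n_{\max}\ge K/192$.

**Claim 4.2.** *For $2\le n\le n_{\max}$ there are $b_1,\dots,b_n\in[-1,1]^{K'}$ with $\sum_jb_j=0$ such that $|\sum_jy_jb_j|_1\ge\|y\|_1/(5\sqrt n)$ whenever $\sum_jy_j=0$.*

*Proof.* For $n=2$, take $b_1=-b_2=\mathbf 1$. Otherwise let $\Xi$ be a $K'\times n$ matrix of independent uniform signs. Khintchine's inequality gives $\mathbb E|\Xi y|_1\ge\|y\|_2/\sqrt2$. Symmetrization and contraction give
$$\mathbb E\sup_{\|y\|_2=1}\big(\mathbb E|\Xi y|_1-|\Xi y|_1\big)\le2\sqrt{n/K'}\le\tfrac14 .$$
Hence some $\Xi$ satisfies $|\Xi y|_1\ge\frac25\|y\|_2\ge\frac{2}{5\sqrt n}\|y\|_1$ for all $y$. Subtract the average column from each column and divide by two. ∎

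**Proof of Theorem 3.1.** We introduce a parameter $\theta\in[D/T,1]$ for later use; the present proof needs only $\theta=1$. Set
$$n=\min\{n_{\max},\,1+\lceil(\theta T/D)^{2/3}\rceil\},\qquad\alpha=\frac1{5\sqrt n},\qquad\tau=\frac D{\theta\alpha}.$$
Then $\min\{K/192,(\theta T/D)^{2/3}\}\le n\le3(\theta T/D)^{2/3}$. Lemma 4.1, applied with $\theta\alpha$, gives
$$\frac1T\mathbb E\big[N_\circ+\theta\alpha\|y\|_1\big]\ge c\min\big\{K^{1/4}\sqrt{\theta D/T},\ (\theta^2D/T)^{1/3}\big\}.\tag{4.1}$$

Let $u_j=\frac12(\mathbf 1+b_j,\mathbf 1-b_j)$, with an extra coordinate $\frac12$ if $K$ is odd. Let the null outcome be $0$. The $u_j$ average to $\frac12\mathbf 1$, so the benchmark equals 1.

Put $z=\sum_jY_jb_j=\sum_jy_jb_j$. For each $k\le K'$, the vector $T(\frac12\mathbf 1-\bar V_{1:T})$ has the two coordinates $\frac12(N_\circ\pm z_k)$. Therefore
$$\big|(\tfrac12\mathbf 1-\bar V_{1:T})^+\big|_1\ge\frac{K'}{2KT}\big(N_\circ+|z|_1\big)\ge\frac{N_\circ+\alpha\|y\|_1}{6T}.\tag{4.2}$$
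Since $|\cdot|_q\ge|\cdot|_1$, the first assertion follows from (4.1). For the fairness objective, the benchmark is $\frac12$ and the regret equals $\|(\frac12\mathbf 1-\bar V_{1:T})^+\|_\infty$. ∎

We turn to the policy. Its rate of bounces is controlled by
$$\eta=\frac12\sum_s\mu(s)\int|\phi(s)^\top\nabla\rho(z)|\,dz .$$
Consider the first $t$ rounds. Let $X_i$ be the state of the play in round $i$, and let $N$ be the number of refreshes and bounces. For a function $r$ on states, let $\Sigma_t(r)=\frac1h\sum r(X)$, where the sum runs over the $ht$ pointers passed to Move.

**Proposition 4.3.**

1. *After each operation, $(Z,X)\sim\rho\otimes\mu$. Moreover $\mathbb EN\le(\lambda+\eta)t$, and the expected travel time is at most $D(1+\mathbb EN)$.*
2. *Let $f=W\phi+r$ for a matrix $W$. Suppose that, in some norm, $\|f(s)-f(s')\|\le1$ and $\|W\phi(s)\|\le h$ for all $s,s'$. Then*
$$\Big\|\sum_{i\le t}f(X_i)-W(Z_{\rm end}-Z_{\rm start})-\Sigma_t(r)\Big\|\le3N .$$
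3. *Let $\lambda>0$. Let $r$ be real-valued, with $\mathbb E_\mu r=0$, $\mathbb E_\mu r^2\le\sigma^2$ and $|r|\le b$. For $|\theta|\le\lambda/(4b)$,*
$$\mathbb E\exp\big(\theta\Sigma_t(r)\big)\le\exp\big(7t\theta^2\sigma^2/\lambda\big).$$
*In particular, $\mathbb E\,\Sigma_t(r)^2\le14t\sigma^2/\lambda$.*

To apply the Proposition, suppose that all outcomes lie in a convex set of diameter at most 1. Put
$$f(s)=\sum_a\pi(a|s)v(s,a)-v_x .$$
The outcomes of the first $t$ plays sum to $tv_x+\sum_if(X_i)+M_t$, where $M_t$ is a martingale whose increments have norm at most 1.

The first $t$ time steps are obtained from the first $t$ plays by replacing some plays with travel steps. Each replacement changes the sum by at most 1 in norm. Hence
$$t\,\mathbb E\|\bar V_{1:t}-v_x\|\le D+(D+3)(\lambda+\eta)t+2\,\mathbb E_\rho\|WZ\|+\mathbb E\|\Sigma_t(r)\|+\mathbb E\|M_t\|.\tag{4.3}$$

We use two densities: the Gaussian $N(0,R^2I)$, and the *box density* $\prod_kR_k^{-1}\cos^2(\pi z_k/2R_k)$ on $\prod_k[-R_k,R_k]$. In both cases the coordinates of $\nabla\log\rho(Z)$ are independent and centered. Their variances are $1/R^2$ and $\pi^2/R_k^2$, respectively. By Cauchy–Schwarz,
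$$\int|u^\top\nabla\rho|\le\frac{\|u\|_2}{R}\quad\text{(Gaussian)},\qquad\int|u^\top\nabla\rho|\le\pi\big\|(u_k/R_k)_k\big\|_2\quad\text{(box)}.\tag{4.4}$$

**Proof of Theorem 3.2.** Let $x$ be optimal. First fix $T$ and consider any $t\le T$.

*The first rate.* Take $\phi=f$, $W=I$, $r=0$, $\lambda=0$ and $h=1$. Use the box density with all half-widths equal to $R=K^{1/4}\sqrt{DT}$. Then $\|Z\|_\infty\le R$, and (4.4) gives $\eta\le\pi\sqrt K/(2R)$. Azuma's inequality gives $\mathbb E\|M_t\|_\infty\le\sqrt{2T\log(2K)}$. So the right side of (4.3) is at most $CR$ in the $\ell_\infty$ norm, which dominates $|\cdot|_q$.

*The second rate.* We may assume $\bar qD\le T$. Take $\phi=0$, $r=f$, $h=1$ and $\lambda=(\bar q/(D^2T))^{1/3}$. Then $\lambda\le1$ and $\lambda T\ge\bar q$, so $\theta=\frac14\sqrt{\bar q\lambda/T}$ is at most $\lambda/4$.

By Proposition 4.3(3) and Azuma's inequality, every coordinate $\zeta$ of $\Sigma_t(f)$ or $M_t$ satisfies $\mathbb Ee^{\theta|\zeta|}\le2e^{7\bar q/16}$. Since $|\zeta|^{\bar q}\le(\bar q/(e\theta))^{\bar q}e^{\theta|\zeta|}$, we obtain
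$$(\mathbb E|\zeta|^{\bar q})^{1/\bar q}\le8\sqrt{\bar qT/\lambda}.$$
Also $|\cdot|_q\le e|\cdot|_{\bar q}$. Thus the right side of (4.3) is at most $C(\bar qD)^{1/3}T^{2/3}$.

*Unknown horizon.* Restart the policy in epochs of $2^j$ time steps, using the better choice for $T=2^j$. The bounds on (4.3) grow geometrically in $j$, so they sum to a constant multiple of the last one. The Lipschitz property of $g$ completes the proof. ∎

### 4.1 Proof of Lemma 4.1

Draw independent variables $B_t\sim\mathrm{Bernoulli}(1/\tau)$ and $J_t$ uniform on the sites. If the agent works at time $t$, she drifts to $J_t$ exactly when $B_t=1$. Let $\hat s_t$ be the site of a reference agent who always works and uses the same variables. Let $\hat y$ be the reference imbalance.

**Comparing with the reference agent.** Let $F$ count the times $t\le T$ at which the agent works and $s_t\ne\hat s_t$. Then
$$\|y-\hat y\|_1\le2F+2N_\circ .$$
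Call such a time a *merge* if $B_t=1$. The action is chosen before $B_t$ is revealed, so the expected number of merges is $\mathbb EF/\tau$.

The two agents coincide initially and after each merge, and they remain together until our agent leaves. Hence each merge is preceded by its own arrival from $\circ$. The expected number of arrivals is at most $\mathbb EN_\circ/(D-1)$. It follows that
$$\mathbb E\|y-\hat y\|_1\le\Big(\frac{2\tau}{D-1}+2\Big)\mathbb EN_\circ\le\frac6\alpha\,\mathbb EN_\circ.\tag{4.5}$$

**Bounding the reference imbalance.** The drifts cut $\{1,\dots,T\}$ into $m+1$ blocks of lengths $l_i$, where $\mathbb Em\le T/\tau$. By symmetry, making the starting site uniform does not change the law of $\|\hat y\|_1$. The sites $j_i$ of the blocks are then independent and uniform, and
$$\hat y_j=\sum_il_i\big(\mathbb 1(j_i=j)-1/n\big).$$

Condition on the lengths, and let $m_j$ be the number of blocks at site $j$. Symmetrization, Khintchine's inequality and $1-1/n\ge\frac12$ give the first inequality below. Cauchy–Schwarz gives the second:
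$$\mathbb E|\hat y_j|\ge\frac1{4\sqrt2}\,\mathbb E\Big(\sum_{i:j_i=j}l_i^2\Big)^{1/2}\ge\frac1{4\sqrt2}\,\mathbb E\sum_{i:j_i=j}\frac{l_i}{\sqrt{m_j}}.$$
For each $i$, the conditional mean of $m_{j_i}$ is $1+m/n$. Sum over $j$ and apply Jensen's inequality, first over the sites and then over $m$. This gives
$$\mathbb E\|\hat y\|_1\ge\frac{T}{4\sqrt2\,\sqrt{1+T/(n\tau)}}\ge\frac18\min\{T,\sqrt{n\tau T}\}.$$
Together with (4.5), we obtain $\alpha\mathbb E\|y\|_1+6\,\mathbb EN_\circ\ge\frac18\min\{\alpha T,\sqrt{\alpha nDT}\}$, which implies the Lemma. ∎

### 4.2 Proof of Proposition 4.3

**Demonstrating part 1.** Refreshes and plays preserve $\rho\otimes\mu$. It remains to examine Move with $\varphi=\phi/h$. All densities below are with respect to the product of Lebesgue measure and $\mu$.

If the input has density $\rho$, then after step 1 the density is $a_0(z,s)=\rho(z-\varphi(s))$. The fundamental theorem of calculus gives
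$$a_0+H_+=\rho+H_-.\tag{4.6}$$
Since $\mathbb E_\mu\varphi=0$, we also have
$$\sum_s\mu(s)G_-(z,s)=\sum_s\mu(s)G_+(z,s)\qquad\text{for every }z.\tag{4.7}$$
In particular, $H_-$ has total mass $\eta/h$.

Let $\mathsf B$ denote the action of one bounce on densities. We claim that $\mathsf BH_-=H_+$. If $(z,s)$ has density $H_-$, then $(z^\circ,s)$ has density $G_-$. By (4.7), $(z^\circ,s')$ then has density $G_+$. Adding $\xi'\varphi(s')$ turns this into $H_+$.

Let $\omega=H_-/(\rho+H_-)$ be the probability of bouncing. On the event that at least $j$ bounces occur, the density $a_j$ after $j$ bounces satisfies $a_{j+1}=\mathsf B(\omega a_j)$. We show by induction that $\sum_{j\le J}a_j\le\rho+H_-$. The case $J=0$ follows from (4.6), and
$$\sum_{j\le J+1}a_j=a_0+\mathsf B\Big(\omega\sum_{j\le J}a_j\Big)\le a_0+\mathsf BH_-=\rho+H_-.$$
In particular, the denominator in step 2 is almost surely positive.

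The expected number of bounces is $\int\omega\sum_ja_j\le\int H_-=\eta/h$, so Move terminates almost surely. Its output has density $(1-\omega)\sum_ja_j\le\rho$. Both sides have mass one, so they are equal.

Summing over ticks bounds $\mathbb EN$. Travel is needed only in the first round and in rounds containing a refresh or a bounce, which bounds the travel time.

**Demonstrating part 2.** Each tick adds $\phi(X)/h$ to the position. Each bounce adds $(\xi'\phi(s')-\xi\phi(s))/h$, whose image under $W$ has norm at most 2. Hence $W(Z_{\rm end}-Z_{\rm start})+\Sigma_t(r)$ is within $2N$ of $\Sigma_t(f)$.

In a round with no refresh or bounce, every tick has pointer $X_i$. In any other round, the average of $f$ over the ticks is within 1 of $f(X_i)$. So $\Sigma_t(f)$ is within $N$ of $\sum_if(X_i)$.

**Demonstrating part 3.** We use the operator method for Markov chains (Lezaud 1998) on $L^2(\rho\otimes\mu)$. Put $\delta=\lambda/h$. Let $\Pi$ average over the pointer with the position fixed. The refresh step is the operator $\mathsf R=(1-\delta)I+\delta\Pi$. Let $\mathsf E$ be multiplication by $e^{\theta r/h}$.

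Moves and plays are Markov operators that preserve $\rho\otimes\mu$, so they are contractions. Since $\mathsf R$ and $\mathsf E$ are self-adjoint,
$$\mathbb E\exp(\theta\Sigma_t(r))\le\|\mathsf{RE}\|^{ht}=\|\mathsf{ER}\|^{ht}.$$

Put $w=e^{2\theta r/h}-1$ and $\chi=|\theta|\sigma/h$. From $|2\theta r/h|\le\delta/2\le\frac12$ we get
$$\mathbb E_\mu w\le4\chi^2,\qquad\mathbb E_\mu w^2\le9\chi^2,\qquad(1+w)(1-\delta)\le1 .$$
Decompose any $\psi$ as $\psi_0+\psi_1$ with $\psi_0=\Pi\psi$. Then $\psi_0$ is orthogonal to $\psi_1$ and independent of $w$. Therefore
$$\begin{aligned}\|\mathsf{ER}\psi\|^2&=\mathbb E\big[(1+w)(\psi_0+(1-\delta)\psi_1)^2\big]\\&\le(1+4\chi^2)\|\psi_0\|^2+6\chi\|\psi_0\|\|\psi_1\|+(1-\delta)\|\psi_1\|^2\\&\le(1+13\chi^2/\delta)\|\psi\|^2 .\end{aligned}$$
This proves the exponential bound. Comparing second-order terms at $\theta=0$ gives the variance bound. ∎

## 5 Extensions to General Outcome Sets

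The factor $K^{1/4}$ comes from unstructured outcome vectors. We now fix the outcome vectors and take the worst case over the dynamics and the reward.

Let $\|\cdot\|$ be $\|\cdot\|_2$ or $\|\cdot\|_\infty$. Put $\kappa=1$ in the first case and $\kappa=\log(eK)$ in the second. Let $U\subset\mathbb R^K$ be finite and scaled to have diameter 1.

Consider instances of diameter at most $D$ whose outcomes $(w_0,w)$ lie in $[0,1]\times\mathrm{conv}\,U$. The coordinate $w_0$ can record a scalar reward, as in a knapsack problem. We require $g$ to be concave on this set and 1-Lipschitz for $\max\{|w_0|,\|w\|\}$. Define
$$\mathcal R(U,D,T)=\sup_{\text{instances}}\ \inf_{\text{policies}}\ \mathbb E\,\mathrm{Reg}(T).$$

Call $u_1,\dots,u_n\in U$ *$\alpha$-shattered* if
$$\Big\|\sum_jy_ju_j\Big\|\ge\alpha\|y\|_1\qquad\text{whenever }\sum_jy_j=0 .$$
By the Hahn–Banach theorem, this says that every subset of these points can be separated from the rest with margin $\alpha$ by a scalarization of dual norm at most 1. Let $n_U(\alpha)$ be the largest such $n$. Then $1\le n_U(\alpha)\le K+1$ and $n_U(1/2)\ge2$. Put
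$$\mathfrak r=\sup_{0<\alpha\le1/2}\min\Big\{\alpha,\sqrt{\alpha\,n_U(\alpha)D/T}\Big\},\qquad I(\epsilon)=\int_\epsilon^1n_U(\alpha)\,d\alpha .$$

**Theorem 5.1.** *For every $U,D,T$,*
$$\frac{\mathfrak r}{96}\le\mathcal R(U,D,T)\le C\inf_{0<\epsilon\le1/2}\Big\{\epsilon+\sqrt{\kappa DI(\epsilon)/T}\Big\}.$$
*Consequently, $\mathcal R(U,D,T)\le C\,\mathfrak r\sqrt{\kappa\log T}$.*

The upper bound splits the outcomes into a part controlled by bounces and a part of small variance controlled by refreshes. The split is provided by the next lemma, which is proved in Appendix A.

**Lemma 5.2.** *Let $\mu$ be a distribution with full support on a finite set, let $u(s)\in\mathrm{conv}\,U$, and put $f=u-\mathbb E_\mu u$. For $0<\epsilon\le\frac12$ we can write $f=W\phi+r$, where $\phi$ and $r$ have mean zero and*
$$\|\phi(s)\|_2\le1,\qquad\big\|(\|W_k\|_2)_k\big\|\le98\,I(\epsilon),\qquad\big\|(\|r_k\|_{L^2(\mu)})_k\big\|^2\le49\,\epsilon I(\epsilon).$$
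*Here $W_k$ is the $k$th row of $W$.*

**Proof of Theorem 5.1.** *Lower bound.* Take $n=n_U(\alpha)\ge2$ shattered points with average $\bar u$. In $\mathcal M(n,D,D/\alpha)$, let work at site $j$ yield $(1,u_j)$, and let the null outcome be $(0,\bar u)$. For $g(w_0,w)=\frac12(1+w_0-\|w-\bar u\|)$,
$$\mathrm{Reg}(T)=\frac{N_\circ+\|\sum_jy_ju_j\|}{2T}\ge\frac{N_\circ+\alpha\|y\|_1}{2T}.$$
Lemma 4.1 gives the bound.

*Upper bound.* Write $I=I(\epsilon)\ge\frac12$ and $\lambda=\sqrt{\kappa I/(DT)}$. We may assume $\lambda\le1$, since the regret is at most 1. For an optimal $x$, apply Lemma 5.2 to the last $K$ coordinates of $f$. Append $f_0$ as one more feature, with no residual.

Run Bounce with $h=\lceil98I\rceil$ and the Gaussian density with $R=1/\lambda$. Then
$$\eta\le\lambda,\qquad\mathbb E_\rho\|WZ\|\le C\sqrt\kappa\,I/\lambda,\qquad\mathbb E\|M_T\|\le C\sqrt{\kappa T}.$$
We claim that $\mathbb E\|\Sigma_T(r)\|\le C(\kappa I/\lambda+\epsilon T)$. For the Euclidean norm, the variance bound in Proposition 4.3(3) gives $C\sqrt{\epsilon TI/\lambda}$, which suffices. For $\ell_\infty$, we have $|r_k|\le1+98I\le100I$. With $\theta=\lambda/(400I)$, the exponential bound gives
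$$\mathbb E\|\Sigma_T(r)\|_\infty\le\frac{\log(2K)}\theta+\frac{7T\theta\cdot49\epsilon I}\lambda\le C(\kappa I/\lambda+\epsilon T).$$
Substituting into (4.3) proves the upper bound.

*The last assertion.* We may assume $\mathfrak r\le\frac14$. Take $\epsilon=2\mathfrak r$. For $\epsilon\le\alpha\le\frac12$, the definition of $\mathfrak r$ forces $\alpha n_U(\alpha)\le\mathfrak r^2T/D$. Since $n_U$ is non-increasing,
$$DI(\epsilon)/T\le\mathfrak r^2\big(1+\log(1/\epsilon)\big).$$
Finally, taking $\alpha=\frac12$ shows that $\mathfrak r\ge1/(2\sqrt T)$. ∎

**Intermediate exponents.** Fix $1<\gamma\le2$. Use the Euclidean norm, and let $U$ consist of the vectors $j^{1/2-1/\gamma}\mathbf e_j$ for $j\le K$, rescaled by a constant to have diameter 1. The first $n$ vectors are $cn^{-1/\gamma}$-shattered. Conversely, among any $n$ vectors, balanced signs on the shorter half show that the margin is at most $Cn^{-1/\gamma}$.

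Thus $n_U(\alpha)=\Theta(\min\{K,\alpha^{-\gamma}\})$. For $K\ge T$, Theorem 5.1 gives
$$\mathcal R(U,D,T)=\Theta\big((D/T)^{1/(1+\gamma)}\big),$$
with constants depending only on $\gamma$.

## 6 Applications

### 6.1 Smooth rewards

The next result shows that the balancing term in Cheung's Theorem 3.4, with threshold $Q=LD$, is the best dimension-free rate.

**Theorem 6.1.** *Let $T\ge CD$, $1\le\beta\le(T/D)^{1/3}$ and $K\ge(T/D)^{2/3}$. Over instances of diameter at most $D$ whose reward is 1-Lipschitz and $\beta$-smooth for $|\cdot|_2$, the worst-case expected regret of the best policy is $\Theta(\sqrt{\beta D/T})$.*

*Proof.* Let $\psi(z)=\max_{0\le\theta\le1}\{\theta z-\theta^2/(2\beta)\}$. This function is convex, 1-Lipschitz and $\beta$-smooth. Hence
$$g(w)=\frac12+\frac1{2K}\sum_k\big(w_k-\psi(\tfrac12-w_k)\big)$$
is an admissible reward. Use the instance from the proof of Theorem 3.1 with $\theta=c_1\beta^{3/4}(D/T)^{1/4}$, where $c_1$ is a small constant. The hypotheses ensure that $D/T\le\theta\le1$.

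The benchmark is $\frac34$, and $\psi(z)\ge\theta z^+-\theta^2/(2\beta)$. By (4.2) and then (4.1),
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{\mathbb E[N_\circ+\theta\alpha\|y\|_1]}{12T}-\frac{\theta^2}{4\beta}\ge\Big(c\,c_1^{2/3}-\frac{c_1^2}4\Big)\sqrt{\beta D/T}.$$
This proves the lower bound for small enough $c_1$.

For the upper bound, run Bounce with an optimal $x$, $\phi=0$ and $\lambda=\sqrt{\beta/(DT)}$. By Proposition 4.3, the average outcome of the first $T$ plays has mean $v_x$ and mean squared error at most $C/(\lambda T)$. Smoothness bounds its expected shortfall by $C\beta/(\lambda T)$. Travel adds at most $D/T+D\lambda$. ∎

### 6.2 Binary outcomes and discrepancy

Suppose that each coordinate records whether some event occurs, so that $U\subseteq\{0,1\}^K$. The hereditary discrepancy of $U$ is
$$\mathrm{herdisc}(U)=\max_{U'\subseteq U}\ \min_{\text{signs}}\Big\|\sum_{u\in U'}\pm u\Big\|_\infty .$$

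**Proposition 6.2.** *Let $|U|\ge2$ and $T\ge D(K+1)^2$. In the $\ell_\infty$ norm, $\mathcal R(U,D,T)$ equals $\sqrt{D\,\mathrm{herdisc}(U)/T}$ up to factors polynomial in $\log(eK)$.*

*Proof.* Let $a=\sup_{\alpha\le1/2}\alpha n_U(\alpha)\ge1$. Since $n_U\le K+1$, the supremum may be restricted to $\alpha\ge1/(K+1)$, and $I(0)\le C\kappa a$. Theorem 5.1 therefore gives
$$c\sqrt{aD/T}\le\mathcal R(U,D,T)\le C\kappa\sqrt{aD/T}.$$
It remains to compare $a$ with $\mathrm{herdisc}(U)$.

Split $n\ge2$ points that are $\alpha$-shattered into two nearly equal halves, and sign each half optimally. Multiply one of the two sign vectors by a number in $[-1,1]$ so that all the coefficients sum to zero. This gives $\alpha\lfloor n/2\rfloor\le2\,\mathrm{herdisc}(U)$. Hence $a\le6\,\mathrm{herdisc}(U)$.

For the converse we use a consequence of the theorem of Banaszczyk (1998); see Matoušek et al. (2020). If $W$ has $K$ rows of Euclidean norm at most $b$, then any finite family of vectors $W\phi$ with $\|\phi\|_2\le1$ has hereditary discrepancy at most $Cb\sqrt\kappa$. Apply Lemma 5.2 to the uniform distribution on $U$, absorb the mean with one constant feature, and let $\epsilon\to0$. The residual vanishes, so $\mathrm{herdisc}(U)\le C\sqrt\kappa\,I(0)\le C\kappa^{3/2}a$. ∎

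### 6.3 Learning the outcomes

Now suppose that the agent knows $p$, $g$ and $T$, but not the outcome distributions. This setting contains bandits with concave rewards.

**Theorem 6.3.** *Let $S,A\ge3$ and $T\ge\max\{SA,DS\}$. Over instances with at most $S$ states, at most $SA$ state-action pairs and diameter at most $D$, the minimax expected regret is*
$$\tilde\Theta\left(\sqrt{\frac{SA}T}+\frac{DS}T+\min\{K,S\}^{1/4}\sqrt{\frac DT}\right)$$
*for every $q$. Here $\tilde\Theta$ hides powers of $\log(KSAT)$. If $g$ is required to be linear, the last term is absent.*

The proof is in Appendix B. When $K\ge S$, $D\gg\sqrt S\,A$ and $T\gg DS^{3/2}$, balancing costs more than learning.

## 7 Concluding Thoughts

The exponent $1/3$ in Cheung's balancing term is the correct dimension-free exponent. For a fixed number of outcomes or states, balancing alone cannot force a rate worse than $T^{-1/2}$. We leave two questions.

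**Logarithmic Factors.** The two sides of Theorem 5.1 resemble the Sudakov and Dudley bounds for Gaussian processes. We do not know a quantity that determines $\mathcal R(U,D,T)$ up to constants for every $U$.

**Structured Unknown Transitions.** Bounce relies on an exactly invariant distribution. For model classes whose learning cost does not grow with $S$, it would be interesting to know whether the optimal regret is the sum of that cost and the balancing price found here.

## References

- S. Agrawal, N. Devanur (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- W. Banaszczyk (1998). Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*.
- A. Bouchard-Côté, S. Vollmer, A. Doucet (2018). The bouncy particle sampler. *JASA*.
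- L. Chen, R. Jain, H. Luo (2022). Learning infinite-horizon average-reward Markov decision processes with constraints. arXiv:2202.00150.
- W. C. Cheung (2019). Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466.
- S. Guo, E. X. Fang, J. Lu (2026). Vector balancing via directional total variation. arXiv:2609.11189.
- T. Jaksch, R. Ortner, P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- P. Lezaud (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*
- Y. P. Liu, A. Sah, M. Sawhney (2022). A Gaussian fixed point random walk. *ITCS*.
- J. Matoušek, A. Nikolov, K. Talwar (2020). Factorization norms and hereditary discrepancy. *IMRN*.
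- S. Mendelson (2011). Discrepancy, chaining and subgaussian processes. *Ann. Probab.*
- M. Michel, A. Durmus, S. Sénécal (2020). Forward event-chain Monte Carlo. *J. Comput. Graph. Statist.*
- V. Mirrokni, R. Paes Leme, A. Vladu, S. C. Wong (2017). Tight bounds for approximate Carathéodory and beyond. *ICML*.
- M. Mutti, R. De Santi, P. De Bartolomeis, M. Restelli (2023). Convex reinforcement learning in finite trials. *JMLR*.
- A. Nikolov, K. Talwar, L. Zhang (2013). The geometry of differential privacy: the sparse and approximate cases. *STOC*.
- P. Santos, A. Sardinha, F. Melo (2024). The number of trials matters in infinite-horizon general-utility Markov decision processes. arXiv:2409.15128.
- G. Smirnov, R. Vershynin (2026). Discrepancy and Fisher information. arXiv:2605.13107.
- D. Spielman, N. Srivastava (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.*; arXiv:0911.1114.
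- S. Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.*
- J. Tarbouriech, A. Lazaric (2019). Active exploration in Markov decision processes. *AISTATS*.
- K. Yu, S. Bae, D. Lee (2026). Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.

## Appendix A: Proof of Lemma 5.2, which splits the outcomes

We use restricted invertibility in the following form.

**Theorem A.1** (Spielman and Srivastava 2012, Theorem 2 with parameter $1/2$). *A nonzero real matrix $L$ with $m$ columns has a set of at least $\lfloor\|L\|_F^2/(4\|L\|_{\rm op}^2)\rfloor$ columns such that $\|Ly\|_2^2\ge\|L\|_F^2\|y\|_2^2/(4m)$ for every $y$ supported on that set.*

Let $\Omega=\{\mathbf 1\}$ for the Euclidean norm, and let $\Omega$ be the probability simplex for $\ell_\infty$. In both cases $\|z\|^2=\max_{\omega\in\Omega}\sum_k\omega_kz_k^2$. For vectors $w_k,\phi_s$, weights $\omega\in\Omega$ and a distribution $\nu$ on the indices $s$, define
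$$\Psi=\sum_k\omega_k\Big[\|w_k\|_2^2+\frac1\epsilon\sum_s\mu(s)\big(f_k(s)-w_k^\top\phi_s\big)^2\Big]+\sum_s\nu(s)\|\phi_s\|_2^2 .$$
We first show that, for every fixed $(\omega,\nu)$, some choice of vectors gives $\Psi\le48I(\epsilon)$.

Put $\bar\nu=(\mu+\nu)/2$. Let $F$ be the matrix with entries $\sqrt{\omega_k}\,f_k(s)\sqrt{\bar\nu(s)}$, and let $F=\sum_j\sigma_j\zeta_j\psi_j^\top$ be its singular value decomposition. Since $\|f(s)\|\le1$, all $\sigma_j$ are at most 1.

**Bounding the spectrum.** We claim that, for every $\alpha>0$,
$$\sum_j\min\{1,\sigma_j^2/\alpha^2\}\le8\,n_U(\alpha).\tag{A.1}$$
Let $\Lambda=\mathrm{diag}(\sqrt{\omega_k})$ and $\bar u=\mathbb E_\mu u$. Write each $u(s)$ as a mixture of points of $U$. By Jensen's inequality, some distribution of $u'\in U$ satisfies
$$FF^\top\preceq\Sigma:=\mathbb E\big[\Lambda(u'-\bar u)(u'-\bar u)^\top\Lambda\big].$$
By monotonicity of eigenvalues, it suffices to bound $d=\sum_j\min\{1,\lambda_j(\Sigma)/\alpha^2\}$. By continuity, we may assume that $u'$ is uniform on a list $u_1,\dots,u_m$, with repetitions allowed. We may also assume $d\ge4$.

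Let $P$ be the contraction that multiplies each eigenvector of $\Sigma$ by $\min\{1,\alpha/\sqrt{\lambda_j(\Sigma)}\}$. Let $L$ have columns $P\Lambda(u_i-\bar u)$. Then $\|L\|_F^2=m\alpha^2d$ and $\|L\|_{\rm op}^2\le m\alpha^2$. Theorem A.1 provides $\lfloor d/4\rfloor$ columns on which
$$\Big\|\sum_iy_i(u_i-\bar u)\Big\|\ge\|Ly\|_2\ge\frac{\alpha\sqrt d}2\|y\|_2\ge\alpha\|y\|_1 .$$
These points are $\alpha$-shattered. Hence $d\le4(n_U(\alpha)+1)$, which proves (A.1).

**Choosing the vectors.** Take
$$w_k=\big(\sqrt{\sigma_j/\omega_k}\,\zeta_j(k)\big)_{j:\sigma_j>\epsilon},\qquad\phi_s=\big(\sqrt{\sigma_j/\bar\nu(s)}\,\psi_j(s)\big)_{j:\sigma_j>\epsilon},$$
with $w_k=0$ if $\omega_k=0$. Since $\mu,\nu\le2\bar\nu$,
$$\Psi\le3\sum_j\min\{\sigma_j,\sigma_j^2/\epsilon\}.$$
For $\sigma\le1$, the integral $\int_\epsilon^1\min\{1,\sigma^2/\alpha^2\}\,d\alpha$ equals $\sigma^2(1/\epsilon-1)$ if $\sigma\le\epsilon$, and $2\sigma-\epsilon-\sigma^2$ otherwise. As $\epsilon\le\frac12$, it is at least $\frac12\min\{\sigma,\sigma^2/\epsilon\}$ in both cases. Integrating (A.1) therefore gives $\Psi\le48I(\epsilon)$.

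**Removing the weights.** The function $\Psi$ is convex and continuous in the joint Gram matrix of the vectors. It is affine in $(\omega,\nu)$, which ranges over a compact convex set. By Sion's minimax theorem, a single choice of vectors has $\Psi\le49I(\epsilon)$ for all $(\omega,\nu)$.

For this choice, set
$$\phi(s)=\frac{\phi_s-\sum_{s'}\mu(s')\phi_{s'}}{14\sqrt{I(\epsilon)}},\qquad W_k=14\sqrt{I(\epsilon)}\,w_k,\qquad r=f-W\phi .$$
Each $r_k$ is the centered version of $f_k(s)-w_k^\top\phi_s$, and centering does not increase a second moment. All three bounds follow. ∎

## Appendix B: Proof of Theorem 6.3, on learning the outcomes

**Lower bounds.** The first term is the lower bound for a bandit with $SA$ arms (Auer et al. 2002).

For the second term, take our instance with $n=S-1$ sites and no drift. One uniformly random site pays scalar reward 1 for work, and everything else pays 0. Until that site is reached, the trajectory has the same law as in the all-zero instance. So the site has been reached by time $t$ with probability at most $(1+(t-1)/(D-1))/n$. This is at most $\frac34$ for $t\le1+n(D-1)/4$, which gives regret $\Omega(DS/T)$. In both examples we copy the reward into all coordinates and let $g$ be their mean, which is linear.

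For the third term, repeat the proof of Theorem 3.1 with $n$ capped at $S-1$. This gives the term when $S\le(T/D)^{2/3}$. For larger $S$, the third term is at most $DS/T$.

**The policy.** We combine Bounce with phased elimination and optimal design (Lattimore and Szepesvári 2020). It suffices to treat $q=\infty$. Let $\iota=\log(KSAT)$, $t_j=2^j$ and $\epsilon_j=C\sqrt{\iota SA/t_j}$. Start with $\mathcal X_0=\mathcal X$, $\hat v^{(-1)}=0$ and $\epsilon_{-1}=1$.

In phase $j\ge0$, choose $x_j\in\mathcal X_j$ to maximize $\sum_{s,a}\log(1+t_jx(s,a))$. The first-order condition gives
$$\sum_{s,a}\frac{x(s,a)}{1+t_jx_j(s,a)}\le\frac{SA}{t_j}\qquad\text{for all }x\in\mathcal X_j.\tag{B.1}$$
Define $\mu,\pi,f$ from $x_j$, and define $\hat f$ like $f$ but with $\hat v^{(j-1)}$ in place of $v$. Run $t_j$ rounds of Bounce with $\lambda=0$, $h=1$ and two blocks of features. Use the product of the two densities below, so that $\eta$ is at most the sum of the two blocks' values.

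*Balancing block.* If $K\le S$, use the features $\hat f$ and the box density with half-widths $K^{1/4}\sqrt{Dt_j}$. Otherwise use the features $\mathbf e_s-\mu$, the matrix $W$ with columns $\hat f(s)$, and the Gaussian density with $R=S^{-1/4}\sqrt{Dt_j}$. In both cases, (4.4) shows that this block satisfies
$$D\eta t_j+\mathbb E\|WZ\|_\infty\le b_j:=C\min\{K,S\}^{1/4}\sqrt{\iota Dt_j}.$$

*Coverage block.* Use the features $\mathbf e_s-\mu$ on the support of $\mu$, and the box density with $R_s=t_j\mu(s)/4$. Bounding the Euclidean norm in (4.4) by the $\ell_1$ norm gives $\eta\le4\pi S/t_j$ for this block.

After the $t_j$ rounds, travel and make extra plays of $\pi$ until each state $s$ has had $\lceil t_j\mu(s)/2\rceil$ plays in the phase. Coordinate $s$ of the coverage position changes by at most $t_j\mu(s)/2$. So Proposition 4.3(2), applied with the norm $\frac12\|\cdot\|_1$, shows that at most $6N+S$ extra plays are needed. The expected number of travel steps and extra plays in the phase is thus $O(DS+b_j)$.

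Let $\hat v^{(j)}$ consist of the empirical means from the first $\lceil t_j\mu(s)/2\rceil$ plays at each state, with value 0 for actions that were not sampled. Finally, set
$$\mathcal X_{j+1}=\Big\{x\in\mathcal X_j:\ g(\hat v^{(j)}_x)\ge\max_{x'\in\mathcal X_j}g(\hat v^{(j)}_{x'})-2\epsilon_j\Big\}.$$
This set is nonempty, compact and convex.

**Estimation.** Given the earlier phases, successive plays at a state produce independent and identically distributed action-outcome pairs. By the Chernoff and Hoeffding inequalities, with probability at least $1-T^{-2}$,
$$\|\hat v^{(j)}(s,a)-v(s,a)\|_\infty\le C\sqrt{\frac{\iota}{1+t_jx_j(s,a)}}\qquad\text{for all }s,a.$$
Indeed, the bound is trivial unless $t_jx_j(s,a)$ exceeds a large multiple of $\iota$, and in that case the pair is sampled at least $t_jx_j(s,a)/4$ times with high probability.

By Cauchy–Schwarz and (B.1), on this event
$$\sum_{s,a}x(s,a)\,\|\hat v^{(j)}(s,a)-v(s,a)\|_\infty\le\epsilon_j\qquad\text{for all }x\in\mathcal X_j.\tag{B.2}$$
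As long as (B.2) holds, an optimal solution is never eliminated, and every member of $\mathcal X_{j+1}$ is $4\epsilon_j$-optimal. Failures contribute $O(1/T)$ to the expected regret.

**Regret.** Condition on a history in which (B.2) held before phase $j$. Then $x_j$ is $4\epsilon_{j-1}$-optimal. The state of each round's play has law $\mu$, and $x_j\in\mathcal X_{j-1}$ for $j\ge1$, so
$$\mathbb E\|f(X_i)-\hat f(X_i)\|_\infty\le2\epsilon_{j-1}.$$
By Proposition 4.3(2) and Azuma's inequality, for any fixed $t\le t_j$, the outcomes of the first $t$ rounds' plays sum to $tv_{x_j}$ up to an expected error of $O(t_j\epsilon_{j-1}+b_j+S)$.

Consider the first $T$ rounds overall, truncating the last phase. Concavity of $g$ lets us combine the phases. As in (4.3), passing from $T$ rounds to $T$ time steps costs at most the number of travel steps and extra plays. Hence
$$T\,\mathbb E\,\mathrm{Reg}(T)\le C\sum_{j\le\log_2T}\big(t_j\epsilon_{j-1}+DS+b_j\big),$$
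which is the claimed upper bound.

If $g$ is linear, omit the balancing block. The play in each round has expected reward exactly $g(v_{x_j})$, so the terms $b_j$ disappear. ∎
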